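# HYBRID LEARNING IN NONZERO-SUM SECURITY GAMES: ALMOST SURE CONVERGENCE AND THE WEIGHTS THAT PERMIT IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonzero-sum security games with any finite number of targets and arbitrary defense schedules, in which the attacker strikes one target at a time. Each player is active at independent random times and sees only his or her own realized payoff, which lies in $[0,1]$. Each mixes Bush–Mosteller reinforcement and Boltzmann–Gibbs learning with fixed weights, using harmonic steps and a slowly vanishing temperature and exploration rate. We determine which weights solve all these games. Game-independent gains that give almost sure convergence from every fully mixed initialization exist if and only if the attacker's Boltzmann–Gibbs weight is zero and the defender's is positive. Under two explicit inequalities on the gains, the defender's strategy converges to her equilibrium strategy of maximum entropy, and the attacker's strategy converges to his equilibrium set. The two strategies move on the same time scale, and no genericity assumption is needed. Every other choice of weights can fail in a game with at most three targets.

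## 1 INTRODUCTION

An attacker and a defender rarely value the targets in the same way. Security games are therefore not zero-sum, and with three or more targets they need not be strategically equivalent to zero-sum games [15, 16]. The players may also know little about the game: they cannot observe each other, do not know their own payoff functions, and are not always present.

Zhu, Tembine and Başar [23] proposed hybrid learning for this situation. Each player switches at random among simple payoff-based learning patterns. Their analysis treats two-action games, potential games, and games assumed to have a Lyapunov function. Their simulations of a $2\times2$ intrusion game suggest that combining patterns helps convergence. This leaves open whether any such combination learns the equilibrium of a security game of arbitrary size, and if so, which one. We answer both questions for the two patterns used in their simulations.

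### 1.1 Related Work

Korzhyk et al. [16] showed that reweighting the attacker's probabilities maps the equilibria of a security game onto those of a zero-sum game. Their map is our starting point. It is a statement about equilibria, and it does not preserve the usual learning dynamics. Fictitious play in security games is studied in [19], with emphasis on two actions. The no-regret algorithms of [3] give coarse correlated equilibria, and Nash equilibria when the game is zero-sum. The random search of [9] finds Nash equilibria in generic games.

For zero-sum games, last-iterate guarantees from payoff observations are given in [6, 7], and heterogeneous learners of best-response type are treated in [1]. The pairing of a Boltzmann–Gibbs learner with a reinforcement learner appears in [22], which derives its ordinary differential equation (ODE) and studies the case where one player is much faster. Separated time scales are also used in [17], and exponential weights against an instantaneous best response in [10]. Hybrid rules for potential games and related payoff mechanisms are analyzed in [18]. To our knowledge, no earlier result gives convergence of the strategies of reinforcement or best-response learners in all security games.

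Our proof borrows the Lyapunov function for perturbed best response [11], the cancellation of cross terms used for stable games and $\delta$-passivity [8, 12], and the projective invariance and relative entropy identity of the replicator dynamics [13]. The replicator dynamics are not $\delta$-passive [20], so the passivity theorems themselves do not apply. One of our counterexamples is a best-response cycle of the kind discovered by Shapley [21].

### 1.2 Contribution

Let $\omega_1$ and $\omega_2$ be the weights that the defender and the attacker place on Boltzmann–Gibbs learning in the scheme of Section 3. Payoffs lie in $[0,1]$.

(R1) If $\omega_2=0<\omega_1$ and the gains satisfy (6), the strategies converge almost surely to the equilibrium set in every security game. The defender's limit is her maximum-entropy equilibrium strategy. With all gains equal, it suffices that $\omega_2=0$ and $\omega_1>3/4$ (Theorem 1).

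(R2) For all other weights and any gains, there is a game with at most three targets in which learning from a suitable initial profile stays away from equilibrium forever. This happens with probability tending to one as the initial step size tends to zero (Theorem 2).

Thus, within this family, a guarantee for all security games requires the players to learn differently, and their roles cannot be exchanged. For the mean dynamics only, we also prove convergence with any number of defenders who value the targets differently, under additive coverage and matroid constraints (Proposition 1).

### 1.3 Organization of the Paper

Section 2 defines the games and Section 3 the learning scheme. Section 4 proves (R1) and (R2). Section 5 gives applications, and Section 6 concludes. The Appendix states two standard results used in the proofs.

## 2 TWO-PERSON SECURITY GAME

The defender P1 has actions $i\in\{1,\dots,m\}$ and mixed strategy $x$. The attacker P2 has actions $j\in\{1,\dots,n\}$ and mixed strategy $y$.

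We use the interaction model of [23]. In each time slot, an external state and the two players' modes are drawn from fixed distributions, independently of each other and of the past. Player P$k$ is active with probability $p_k>0$ and sleeps otherwise. An active player privately draws an action and observes a payoff $U\in[0,1]$. The payoff depends on the state, the modes and the actions of the active players.

Let $A_{ij}$ be the mean payoff of an active defender who plays $i$ when the attacker, if active, plays $j$. Define the attacker's mean payoff $B_{ij}$ in the same way. The state-independent equilibria of [23] are the Nash equilibria of the expected game $(A,B)$.

**Definition 1 (Security game)** *The game is a security game if there are numbers $w_j>0$, $a_j$ and $b_i$ such that*
$$A_{ij}=a_j-w_jG_{ij},\qquad\text{where } G_{ij}=B_{ij}-b_i. \tag{1}$$

The principal examples are the *coverage games* of [15, 16]:
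$$A_{ij}=A^0_j+d_jc_{ij},\qquad B_{ij}=B^0_j-h_jc_{ij},\qquad d_j,h_j>0. \tag{2}$$
Here $c_{ij}\in[0,1]$ is the probability that schedule $i$ protects target $j$. They satisfy (1) with $w_j=d_j/h_j$ and $b_i=0$.

Consider the zero-sum game in which $x$ minimizes and $z$ maximizes $x^\top Gz$. Let $v$ be its value and $\mathcal X^*,\mathcal Z^*$ its optimal strategy sets. Put
$$S(y)=\langle w,y\rangle,\qquad z_j(y)=w_jy_j/S(y),\qquad \mathcal Y^*=\{y:z(y)\in\mathcal Z^*\}.$$
The map $y\mapsto z(y)$ is a bi-Lipschitz bijection of the simplex.

**Lemma 1 ([16] for coverage games)** *The equilibrium set of a security game is $\mathcal X^*\times\mathcal Y^*$.*

*Proof:* Up to multiples of the all-ones vector, $Ay=-S(y)Gz(y)$ and $B^\top x=G^\top x$. Moreover, $y$ and $z(y)$ have the same support. Hence $(x,y)$ is an equilibrium exactly when $(x,z(y))$ is a saddle point. ■

We write $H$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. The unique maximizer of $H$ on $\mathcal X^*$ is denoted by $x^\circ$.

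## 3 LEARNING IN SECURITY GAMES

### 3.1 Learning Procedure

Each player keeps a mixed strategy, a vector $\hat u$ of payoff estimates, and a counter $\theta$. Nothing changes while the player sleeps. Suppose that the defender is active, plays $i$ and receives $U$. With $\epsilon=1/\log\theta$, she makes the simultaneous updates
$$
x\leftarrow x+\frac{\Pi+\epsilon^2(\bar x-x)}{\theta},\qquad
\hat u_i\leftarrow \hat u_i+\frac{U-\hat u_i}{\theta^{2/3}},\qquad
\theta\leftarrow\theta+1. \tag{3}
$$
Here $\bar x$ is the uniform strategy and $\Pi$ is specified below. The attacker updates in the same way with his own variables.

### 3.2 Learning Schemes

Let $\beta_\epsilon(u)_i=e^{u_i/\epsilon}/\sum_l e^{u_l/\epsilon}$. Player P$k$ has a weight $\omega_k\in[0,1]$ and gains $\lambda_k,\lambda_k'>0$. At each update, the player independently chooses one of two patterns, written here in the defender's variables:

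- $\mathcal L_1$ (Bush–Mosteller), with probability $1-\omega_k$: $\ \Pi=\lambda_kU(e_i-x)$.
- $\mathcal L_2$ (Boltzmann–Gibbs), with probability $\omega_k$: $\ \Pi=\lambda_k'(\beta_\epsilon(\hat u)-x)$.

These are the first two patterns of [23], with a vanishing temperature and an added exploration term. Define the effective rates
$$\alpha_k=(1-\omega_k)\lambda_k,\qquad \mu_k=\omega_k\lambda_k'.$$

Let $\Lambda$ be the largest gain. An *initialization* consists of fully mixed strategies, estimates in $[0,1]$, and an integer $t_0\ge\Lambda+3$ at which the slot index $t$ and both counters start. Each strategy update is then a convex combination. We write $X_t=(x_t,y_t)$.

## 4 MAIN RESULTS

We first replace the random process by a slightly perturbed ODE. We then prove convergence, and finally show that the condition on the weights is necessary. The positive constants $c,C$ may depend on the game and the algorithm, but not on time.

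### 4.1 Stochastic approximation of the hybrid scheme

Let $R(x,u)_i=x_i(u_i-\langle x,u\rangle)$ be the replicator field, which is the mean direction of $\mathcal L_1$ [5]. In the time $s=\log t$, put $\epsilon_k(s)=1/(s+\log p_k)$. Let $F(s,X)$ be the right side of
$$
\begin{aligned}
\dot x&=\alpha_1R(x,Ay)+\mu_1(\beta_{\epsilon_1}(Ay)-x)+\epsilon_1^2(\bar x-x),\\
\dot y&=\alpha_2R(y,B^\top x)+\mu_2(\beta_{\epsilon_2}(B^\top x)-y)+\epsilon_2^2(\bar y-y).
\end{aligned} \tag{4}
$$

**Lemma 2** *Every coordinate of $X_t$ is at least $c/\log^2t$. Let $t_1=\lceil t_0/\min_kp_k\rceil$. There are a random variable $Z$ with finite mean and a piecewise affine path $X(s)$, $s\ge\log t_1$, whose two blocks each sum to one, such that*
$$\|X(s)-X_{\lfloor e^s\rfloor}\|\le Ze^{-s/20},\qquad \|\dot X(s)-F(s,X(s))\|\le Ze^{-s/20}. \tag{5}$$
*The second bound holds wherever $X$ is nonnegative and differentiable. If $p_1=p_2=1$, then $c$ and the bound on $\mathbb EZ$ are independent of $t_0$.*

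*Proof:* After an update, $x_i$ is at least $(1-(\Lambda+1)/\theta)x_i+\epsilon^2/(m\theta)$. So the inequality $x_i\ge c\epsilon^2$ is preserved if $c\le1/(m(\Lambda+1))$. Since $\theta\le t$, the first claim follows, and the same argument applies to $y$.

The counter $\theta_{k,t}$ equals $t_0$ plus a binomial variable. Hence $\mathbb P(\theta_{k,t}<p_kt/2)\le Ce^{-ct}$ and $\mathbb E|\theta_{k,t}-p_kt|\le C\sqrt t$. In particular, $\mathbb E\theta_{k,t}^{-q}\le Ct^{-q}$ for $0<q\le2$. If $p_k=1$, then $\theta_{k,t}=t$.

Let $\xi_t=\hat u_{i,t}-(Ay_t)_i$ be one of the defender's estimation errors. The conditional mean increment of $\hat u_{i,t}$ is $-p_1x_{i,t}\theta_{1,t}^{-2/3}\xi_t$, and $x_{i,t}\theta_{1,t}^{-2/3}\ge ct^{-3/4}$. The increment of $y_t$ is $O(1/\theta_{2,t})$. Expanding the square gives
$$\mathbb E\xi_{t+1}^2\le(1-ct^{-3/4})\mathbb E\xi_t^2+C/t.$$
Therefore
$$\mathbb E|\xi_t|\le Ct^{-1/8}+\exp\big(-c(t^{1/4}-t_0^{1/4})\big)=:\varrho_t .$$
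The attacker's errors obey the same bound.

Put $\Delta_t=X_{t+1}-X_t-F(\log t,X_t)/t$ for $t\ge t_1$. Split $\Delta_t$ into its conditional mean and a martingale difference. The latter has second moment at most $C/t^2$. The former has expected norm at most $C\varrho_t(\log t)/t$, by the counter estimates and because $\beta_\epsilon(u)$ is a Lipschitz function of $u/\epsilon$. Doob's inequality now shows that
$$Z_0=\sup_T\Big\|\sum_{t=t_1}^Tt^{1/10}\Delta_t\Big\|$$
has finite mean. When $p_1=p_2=1$, the bound is uniform in $t_0$, because $\sum_{t\ge t_0}t^{-3/4}e^{-c(t^{1/4}-t_0^{1/4})}$ is uniformly bounded.

Summation by parts gives $\|\sum_{\tau\ge t}\Delta_\tau\|\le2Z_0t^{-1/10}$. Define
$$X(\log t)=X_t+\sum_{\tau\ge t}\Delta_\tau$$
and interpolate affinely. The increment over $[\log t,\log(t+1)]$ is exactly $F(\log t,X_t)/t$. On the strategy space, $F$ is bounded and has Lipschitz constant $O(s)$ in $(s,X)$. Thus (5) holds with $Z=C(1+Z_0)$. ■

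### 4.2 Convergence to equilibria of the expected game

In this subsection we assume that the game is a security game and that
$$\mu_2=0,\qquad \alpha_1+\alpha_2<2\mu_1,\qquad \alpha_1+2\alpha_2<3\mu_1. \tag{6}$$
Then $\alpha_2>0$. Write $\mu=\mu_1$ and $\epsilon=\epsilon_1(s)$. Fix a sample path with $Z<\infty$, and consider $(x,y)=X(s)$ for large $s$. By Lemma 2, all its coordinates are at least $c\epsilon^2$, and the errors in (5) are smaller than every power of $\epsilon$.

With $z=z(y)$ and $S=S(y)$, define
$$\ell=Gz,\qquad r=G^\top x,\qquad \pi=x^\top Gz,\qquad \kappa=\epsilon/S,\qquad L=\beta_\epsilon(Ay)=\beta_\kappa(-\ell).$$
Since the payoffs lie in $[0,1]$,
$$|r_j-r_{j'}|\le1,\qquad S|\ell_i-\ell_{i'}|\le1. \tag{7}$$
Using $\dot z_j/z_j=\dot y_j/y_j-\dot S/S$, we obtain from (4) and (5)
$$
\begin{aligned}
\dot x_i&=-\alpha_1Sx_i(\ell_i-\pi)+\mu(L_i-x_i)+O(\epsilon^2),\\
\dot z_j&=\alpha_2z_j(r_j-\pi)+\delta_j,\qquad -C\epsilon^2z_j\le\delta_j\le C\epsilon^2,\\
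\dot S/S&=\alpha_2(\pi-\langle y,r\rangle)+O(\epsilon^2).
\end{aligned} \tag{8}
$$
This is where $\mu_2=0$ matters: the attacker's equation keeps its form under the reweighting. The nonzero-sum structure survives in the varying factor $S$, which changes the defender's reinforcement speed and her temperature $\kappa$.

For $\kappa\ge0$, let
$$D(z,\kappa)=\max_{x'}\big\{v-x'^\top Gz+\kappa(H(x')-H(x^\circ))\big\}.$$
This function is jointly convex, and it is Lipschitz in $\kappa$ with constant $\log m$. For $\kappa>0$ the maximizer is $L$, and every mixed strategy $x'$ satisfies
$$D(z,\kappa)=v-x'^\top Gz+\kappa(H(x')-H(x^\circ))+\kappa\,\mathrm{KL}(x'\|L). \tag{9}$$
Taking $x'=x^\circ$ gives
$$D(z,\kappa)\ge\kappa\,\mathrm{KL}(x^\circ\|L)\ge0. \tag{10}$$
We also use the bounded nonnegative quantities
$$J=\kappa\,\mathrm{KL}(x\|L),\qquad P=\frac{\alpha_2}2\sum_jz_j(r_j-\pi)^2,\qquad Q=\frac{\alpha_1S}2\sum_ix_i(\ell_i-\pi)^2,$$
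and their sum $N=J+P+Q$. By (6), there is $\rho\in(0,1)$ with
$$\max\{\alpha_1,\ \alpha_1+\alpha_2-\mu\}<2\rho\mu<2\mu-\alpha_2. \tag{11}$$
Define the energy
$$E=(1-\rho)\mu D+\rho\mu J+P+Q.$$

**Lemma 3** *For almost all large $s$,*
$$|\dot\kappa|\le C(\epsilon\sqrt N+\epsilon^2),\qquad \dot E\le-cN+C\epsilon^2 .$$

*Proof:* Since $y_j\le Cz_j$, we have $|\pi-\langle y,r\rangle|\le C\sqrt P$. Together with (8) and $\dot\epsilon=-\epsilon^2$, this proves the first bound. Below, $\mathcal E$ denotes any term of size $O(\epsilon\sqrt N+\epsilon^2)$.

*The term $D$.* By the envelope theorem,
$$\dot D=-\langle L,\dot\ell\rangle+\mathcal E. \tag{12}$$

*The term $J$.* Identity (9) with $x'=x$ gives
$$\dot J=\dot D+\langle x,\dot\ell\rangle+\langle\ell+\kappa\log x,\dot x\rangle+\mathcal E .$$
By (8), $\langle x,\dot\ell\rangle=\langle r,\dot z\rangle=2P+\mathcal E$. We split the last inner product according to the three parts of $\dot x$.

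- The replicator part contributes $-2Q+O(\epsilon\sqrt Q)$, by the Cauchy–Schwarz inequality and the boundedness of $\sum_ix_i\log^2x_i$.
- The Boltzmann–Gibbs part contributes $\mu\kappa\langle\log x-\log L,L-x\rangle\le-\mu J$.
- The remainder contributes $O(\epsilon^2)$, since $\kappa\log x$ is bounded.

Hence
$$\dot J\le-\langle L,\dot\ell\rangle+2P-2Q-\mu J+\mathcal E. \tag{13}$$

*The term $P$.* Differentiating the variance and using (7) and (8),
$$\dot P=\alpha_2\sum_jz_j(r_j-\pi)\dot r_j+\frac{\alpha_2}2\sum_j\dot z_j(r_j-\pi)^2
\le\dot x^\top G\dot z+\alpha_2P+\mathcal E. \tag{14}$$

*The term $Q$.* Similarly,
$$\dot Q=\frac{\dot S}SQ+\alpha_1S\sum_ix_i(\ell_i-\pi)\dot\ell_i+\frac{\alpha_1S}2\sum_i\dot x_i(\ell_i-\pi)^2 .$$
The first term is at most $\alpha_2Q+\mathcal E$. By (8), the second equals
$$\langle\mu(L-x)-\dot x,\dot\ell\rangle+\mathcal E=\mu\langle L,\dot\ell\rangle-2\mu P-\dot x^\top G\dot z+\mathcal E .$$
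By (7), the third is at most
$$(\alpha_1-\mu)Q+\frac{\alpha_1\mu}2\,S\sum_iL_i(\ell_i-\pi)^2+\mathcal E .$$

To bound this sum, put $g=\pi-\min_l\ell_l$ and $g_i=\ell_i-\min_l\ell_l$. Then $(\ell_i-\pi)^2\le g^2+g_i^2$. Since $L_i\le e^{-g_i/\kappa}$, we have $\sum_iL_ig_i^2=O(\epsilon^2)$. Using a pure minimizer of $\ell$ in the definition of $D$, and comparing with (9), gives $g\le J+\kappa\log m$. As $Sg\le1$, it follows that
$$Sg^2\le J+C\epsilon g\le J+\mathcal E.$$
Therefore
$$\dot Q\le\mu\langle L,\dot\ell\rangle-\dot x^\top G\dot z-2\mu P+(\alpha_1+\alpha_2-\mu)Q+\frac{\alpha_1\mu}2J+\mathcal E. \tag{15}$$

Add (12)–(15) with the coefficients in $E$. The terms $\langle L,\dot\ell\rangle$ and $\dot x^\top G\dot z$ cancel, leaving
$$\dot E\le(2\rho\mu+\alpha_2-2\mu)P+(\alpha_1+\alpha_2-\mu-2\rho\mu)Q+\frac\mu2(\alpha_1-2\rho\mu)J+\mathcal E .$$
All three coefficients are negative by (11). Young's inequality absorbs the term $C\epsilon\sqrt N$. ■

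Lemma 3 gives no dissipation in $D$. Moreover, $E\to0$ would not be enough, since it says nothing about the protection of targets that are attacked with vanishing probability. We need the energy to vanish faster than the temperature.

**Lemma 4** *We have $E(s)/\epsilon(s)\to0$.*

*Proof:* By the minimax theorem,
$$\min_zD(z,\kappa)=\max_{x'}\big\{v-\max_j(G^\top x')_j+\kappa(H(x')-H(x^\circ))\big\}.$$
As $\kappa\to0$, the maximizers $x_\kappa$ accumulate only in $\mathcal X^*$. The maximum is nonnegative and at most $\kappa(H(x_\kappa)-H(x^\circ))$, so it is $o(\kappa)$. Given $\eta>0$, we can therefore fix $\hat z$ and $\hat\kappa>0$ with $D(\hat z,\hat\kappa)\le\eta\hat\kappa$. Only constants marked $C_\eta$ will depend on $\eta$.

Take a large time $\sigma$, and let a subscript $0$ denote values at that time. Put $T=\epsilon_0^{-1/2}$ and $I=[\sigma,\sigma+T]$. Since $E\ge0$, Lemma 3 and the Cauchy–Schwarz inequality give
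$$\int_IN\le C(E_0+\epsilon_0^{3/2}),\qquad
\sup_I|\kappa-\kappa_0|\le C(\epsilon_0^{3/4}\sqrt{E_0}+\epsilon_0^{3/2})\le C\epsilon_0^{1/4}(E_0+\epsilon_0). \tag{16}$$

We next construct a comparison strategy close to $z_0$. By Hoffman's bound (A1), some $z^\sharp\in\mathcal Z^*$ satisfies
$$\|z^\sharp-z_0\|\le CD(z_0,0)\le C(E_0+\epsilon_0).$$
Set
$$z^*=(1-\kappa_0/\hat\kappa)z^\sharp+(\kappa_0/\hat\kappa)\hat z .$$
Since $D(z^\sharp,0)=0$, joint convexity gives $D(z^*,\kappa_0)\le\eta\kappa_0$. Also $\|z^*-z_0\|\le C_\eta(E_0+\epsilon_0)$.

For $a\in[0,1]$ and $b\in(0,1]$, we have $a\log(a/b)\le|a-b|(1+\log(1/b))$. The coordinates of $z_0$ are at least $c\epsilon_0^2$, so
$$\mathrm{KL}(z^*\|z_0)\le C_\eta(E_0+\epsilon_0)\log(1/\epsilon_0). \tag{17}$$

On $I$, equation (8) gives
$$\frac d{ds}\mathrm{KL}(z^*\|z)\le\alpha_2(\pi-x^\top Gz^*)+C\epsilon^2
\le\alpha_2\big(D(z^*,\kappa)-D(z,\kappa)+J\big)+C\epsilon^2 .$$
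The second inequality follows by using $x$ in the maximum that defines $D(z^*,\kappa)$ and applying (9). Integrate over $I$ and divide by $T$. By (16) and (17),
$$\frac1T\int_ID\le\eta\kappa_0+C_\eta\epsilon_0^{1/4}(E_0+\epsilon_0).$$

We have $E\le C(D+N)$. By Lemma 3, $E$ increases by at most $C\epsilon_0^{3/2}$ over any subinterval of $I$. Consequently
$$E(\sigma+T)\le C\eta\epsilon_0+C_\eta\epsilon_0^{1/4}(E_0+\epsilon_0).$$

Apply this bound to consecutive windows, and let $q_l$ be the value of $E/\epsilon$ at the start of the $l$th window. Since $\epsilon(\sigma+T)/\epsilon(\sigma)\to1$,
$$q_{l+1}\le2C\eta+o(1)(q_l+1).$$
Hence $\limsup_lq_l\le2C\eta$. The bound on increases of $E$ extends this to all times inside the windows. Since $\eta$ was arbitrary, the lemma follows. ■

**Theorem 1** *Assume (6). In every security game with payoffs in $[0,1]$, for all $p_1,p_2>0$ and every initialization, the scheme (3) satisfies, almost surely,*
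$$x_t\to x^\circ,\qquad \operatorname{dist}(y_t,\mathcal Y^*)=O(1/\log t).$$

*Proof:* By Lemma 4 and (10), both $\mathrm{KL}(x\|L)$ and $\mathrm{KL}(x^\circ\|L)$ tend to zero. Pinsker's inequality gives $x(s)\to x^\circ$. Moreover,
$$D(z,0)\le D(z,\kappa)+\kappa\log m=O(\epsilon),$$
so $\operatorname{dist}(z,\mathcal Z^*)=O(1/s)$ by (A1). The first bound in (5) transfers both conclusions to $X_t$. ■

Condition (6) does not involve the numbers of actions, the ratios $w_j$, or the activity probabilities. If all gains are equal, it reads $\omega_2=0$ and $\omega_1>3/4$.

### 4.3 Necessity of the two roles

Let $\Psi$ be a set-valued vector field on a finite-dimensional affine space, with closed graph, nonempty convex values and at most linear growth. A *$\delta$-solution* is an absolutely continuous path for which $(X,\dot X)$ is almost everywhere within $\delta$ of the graph of $\Psi$.

A *trap avoiding a point $O$* is a nonempty compact subset $K$ of a hyperplane with the following property. Every solution starting in $K$ crosses the hyperplane again at a point in the relative interior of $K$, without having visited $O$. The time of this crossing lies in a fixed interval $[T_1,T_2]\subset(0,\infty)$.

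The next lemma is a form of the familiar robustness of attractors; compare [4].

**Lemma 5** *Let $K$ be a trap avoiding $O$. For some $\delta>0$, all $\delta$-solutions starting within $\delta$ of $K$ remain in a common bounded set, at distance at least $\delta$ from $O$, for as long as they are defined.*

*Proof:* Any $\delta$-solution can be continued by an exact solution. We claim that, for small $\delta$, each such path meets $K$ at a time in $[T_1/2,T_2+1]$ and stays $\delta$ away from $O$ until then.

Otherwise, by (A2), counterexamples with $\delta\to0$ have a subsequence converging uniformly on $[0,T_2+1]$ to a solution starting in $K$. That solution avoids $O$ until it crosses the hyperplane in the relative interior of $K$. By the intermediate value theorem, nearby paths meet $K$ near the same time, which is a contradiction.

Iterating the claim proves the lemma. Boundedness follows from linear growth. ■

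In the examples below, the defender covers exactly one target, so $c_{ij}=\mathbb 1_{\{i=j\}}$. At ties, all convex combinations of the indicated velocities are allowed.

**Lemma 6** *For every $\mu>0$, there are positive vectors $d,h\in\mathbb R^3$ such that the system*
$$\dot x=e_i-x,\quad i\in\arg\max_ld_ly_l,\qquad\quad \dot y=\mu(e_j-y),\quad j\in\arg\min_lh_lx_l \tag{18}$$
*has a trap that contains a fully mixed profile and avoids the equilibrium $x_l\propto1/h_l$, $y_l\propto1/d_l$.*

*Proof:* For $M>0$, put
$$M'=M(2^\mu-1),\qquad W=(M'+2^\mu)^{1/\mu},\qquad f(k)=1-\frac{M'}{(W+k-1)^\mu-2^\mu}.$$
The function $f$ is positive and increasing for $k>1$. As $M\to\infty$, $f(\tau W)$ tends to $1-(1+\tau)^{-\mu}$, which is strictly concave and vanishes at zero. So we can fix $M$ with $W>4$ and $f(W/2)<2f(W/4)$. We can then fix $\Gamma>0$ such that the map $k\mapsto\Gamma f(k)/(\mu M)$ sends $[W/4,W/2]$ into its interior.

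For small $\eta,\zeta>0$, let $d=(M,1,\zeta)$ and $h=(1,1,\Gamma/\zeta)$. Write $u_l=d_ly_l$ and $g_l=h_lx_l$, and set
$$K=\{u_1=u_3,\quad 0\le u_2\le u_3,\quad 0\le x_1\le\eta,\quad W/4\le g_3\le W/2\}.$$

Start in $K$ at $s=0$ with $g_3=k$, and put $\tilde g=e^sg$ and $\tilde u=e^{\mu s}u$. While the best responses are $(i,j)$, only $\tilde g_i$ and $\tilde u_j$ change. They increase at rates $h_ie^s$ and $\mu d_je^{\mu s}$. Below, approximations hold uniformly on $K$ as $\eta,\zeta\to0$. Initially $\tilde g\approx(0,1,k)$ and $\tilde u\approx0$, with $1<k<W-1$. The solution passes through six stages.

1. Stage $(1,1)$ ends when $g_1=g_2$. Then $e^s\approx2$ and $\tilde u_1\approx M'$.
2. Stage $(1,2)$ ends when $u_2=u_1$. Then $e^s\approx W$ and $\tilde g_1\approx W-1$.
3. Stage $(2,2)$ ends when $g_2=g_3<g_1$. Then $e^s\approx W+k-1$ and $u_1/u_2\approx1-f(k)$.
4. Stage $(2,3)$ ends when $u_3=u_2$. Its duration tends to infinity as $\zeta\to0$. At its end, $x\to e_2$, $y\to e_3$ and $g_3<g_1\to0$. Also $u_3=\zeta(1+o(1))$ and $u_1=\zeta(1-f(k)+o(1))$.
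5. Stage $(3,3)$ ends when $g_3=g_1$. Its duration is positive and $o(\zeta)$, and afterwards $u_2<u_3$.
6. Stage $(3,1)$ ends when $u_1=u_3$. Its duration is $\zeta(f(k)+o(1))/(\mu M)$, so at its end $g_3=\Gamma f(k)/(\mu M)+o(1)$.

At the start and at every switch, one player has a strict best response that immediately breaks the other's tie. Hence the solution is unique and avoids the equilibrium, and its return time is continuous on $K$. Choose $\eta$ small, and then $\zeta$ small enough that the final $x_1$ is below $\eta$. The last crossing then lies in the relative interior of $K$. ■

**Lemma 7** *For large $\Gamma$, the planar second-order system*
$$\ddot q+\dot q=\begin{cases}f_1=(-1,0),&q_1>0,\ q_2<0,\\ f_2=(0,1),&q_1<0,\ q_2<0,\\ f_3=(\Gamma,-1),&q_2>0\end{cases} \tag{19}$$
*has a trap that avoids $(q,\dot q)=0$ and contains the point $q=0$, $\dot q=(0,1/2)$.*

*Proof:* For $V_0\in(0,1/2)$, let
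$$K=\{q_2=0,\quad |q_1|\le2,\quad |\dot q_1|\le2,\quad V_0\le\dot q_2\le1\}.$$
Start in $K$ with $\dot q_2=V$, and measure time from the start of each stage.

Under $f_3$, we have $q_2=(V+1)(1-e^{-s})-s$. This returns to zero with velocity $-V'$, where $V'\in(0,1)$ depends continuously on $V$ alone and $V'/V\to1$ as $V\to0$. At that moment $q_1$ and $\dot q_1$ are positive and of order $\Gamma$, uniformly on $K$.

Under $f_1$, we have $q_2=-V'(1-e^{-s})<0$. The coordinate $q_1$ needs a time of order $\Gamma$ to return to zero. As $\Gamma\to\infty$, the state at that time tends uniformly to $q=(0,-V')$, $\dot q=(-1,0)$.

From this limiting state, the force $f_2$ gives
$$q_1=-(1-e^{-s}),\qquad q_2=-V'+s-1+e^{-s}.$$
So $q_2$ crosses zero with $q_1,\dot q_1\in(-1,0)$ and with a velocity $V''\in(0,1)$.

The map $V\mapsto V''$ is continuous and positive on $(0,1]$, and $V''\sim\sqrt{2V}$ as $V\to0$. For small $V_0$, it therefore sends $[V_0,1]$ into $(V_0,1)$. Fix such a $V_0$. All crossings are transversal, so $K$ is a trap for large $\Gamma$. None of the three stages visits the zero state. ■

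**Theorem 2** *Suppose that $\omega_2>0$ or $\omega_1=0$, and fix any gains. There is a coverage game with at most three targets, payoffs in $[0,1]$, $p_1=p_2=1$ and a unique equilibrium, for which the following holds. For some fully mixed initial profile and some neighborhood $\mathcal O$ of the equilibrium,*
$$\mathbb P(X_t\notin\mathcal O\text{ for all }t\ge t_0)\to1\qquad\text{as }t_0\to\infty .$$

*Proof:* We use deterministic payoffs. By Lemma 2, with probability tending to one, $X(s)$ is nonnegative throughout and the errors in (5) are uniformly small, with small integrals. It suffices to show that $X(s)$ stays away from equilibrium on this event.

Every limit of $\beta_\epsilon(u')$ as $\epsilon\to0$ and $u'\to u$ is a best response to $u$. By compactness, the graph of $F(s,\cdot)$ therefore lies, for large $s$, in any prescribed neighborhood of the graph obtained by using best responses and omitting exploration.

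*Case 1: $\mu_1=\mu_2=0$.* Take two targets, with $A_{ij}=\mathbb 1_{\{i=j\}}$ and $B_{ij}=1-A_{ij}$. The replicator terms conserve
$$V=-\alpha_1^{-1}\log(4x_1x_2)-\alpha_2^{-1}\log(4y_1y_2),$$
which vanishes at the equilibrium. Start with $V=2$. On the compact set $\{1\le V\le3\}$, we have $|\dot V|\le C(s^{-2}+Ze^{-s/20})$. The integral of this bound from $\log t_0$ to infinity tends to zero in probability. So the path stays in that set.

*Case 2: $\mu_1,\mu_2>0$.* Take $d,h$ from Lemma 6 with $\mu=\mu_2/\mu_1$. For small $\chi>0$, set
$$A_{ij}=\chi d_j\mathbb 1_{\{i=j\}},\qquad B_{ij}=1-\chi h_j\mathbb 1_{\{i=j\}}.$$
The equilibrium is unique by Lemma 1. The best responses do not depend on $\chi$, while the replicator terms are $O(\chi)$. Rescale time by $\mu_1$. For any $\delta>0$, the path is then a $\delta$-solution of (18) if $\chi$ is small and $t_0$ is large. Start at a fully mixed point of the trap and apply Lemma 5.

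*Case 3: $\mu_1=0<\mu_2$.* Rescale time and the rates so that $\mu_2=1$. Fix $\Gamma$ from Lemma 7 and $\delta$ from Lemma 5. For small $\eta,\zeta,\chi>0$, put
$$x^*=(\zeta^2,\ \zeta,\ 1-\zeta-\zeta^2),\qquad \gamma=(\eta\Gamma,\ \zeta,\ 1/\zeta),\qquad d=(1/\Gamma,\ 1,\ 1),$$
$$A_{ij}=\frac{\chi d_j}{\alpha_1}\mathbb 1_{\{i=j\}},\qquad B_{ij}=\frac12+\chi\gamma_j\Big(1-\frac{\mathbb 1_{\{i=j\}}}{x_j^*}\Big).$$
This is a coverage game, with payoffs in $[0,1]$ when $\chi$ is small. Its only minimax strategy is $x^*$, so its only equilibrium is $(x^*,y^*)$ with $y_j^*\propto1/d_j$.

Introduce the variables
$$\varphi_j=\frac{\gamma_j}{\chi}\Big(1-\frac{x_j}{x_j^*}\Big),\qquad q=\Big(\frac{\varphi_1-\varphi_2}\eta,\ \varphi_3-\varphi_2\Big).$$
The attacker's best responses maximize $(\eta q_1,0,q_2)$. The map $q\mapsto(q_1,\,q_2-\eta\max\{q_1,0\})$ carries his three best-response regions onto those of (19). On bounded sets, this map is within $O(\eta)$ of the identity.

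For bounded $q$, the defender's replicator equation becomes
$$\dot\varphi_j=-\gamma_j\Big(d_jy_j-\sum_lx_l^*d_ly_l\Big)+O(\chi).$$
As $\zeta\to0$, the coefficient vectors of $y_1,y_2,y_3$ on the right tend to
$$(-\eta,0,0),\qquad(0,0,1),\qquad(\eta\Gamma,0,-1).$$
Hence $\dot q=\nu+O(\chi)$, where $\nu=\sum_jy_jf_j^\zeta$ and $f_j^\zeta\to f_j$. The $f_j$ are affinely independent, so $(q,\nu)$ are affine coordinates for $(x,y)$, with origin at the equilibrium. The attacker's equation becomes
$$\dot\nu=\sum_j\beta_{\epsilon_2}(B^\top x)_jf_j^\zeta-\nu+O(\chi).$$
In these equations we have omitted exploration and the errors (5). Both vanish as $t_0\to\infty$ with the other parameters fixed.

Choose $\eta$, then $\zeta$, then $\chi$ small, and finally $t_0$ large. The path $(q,\nu)$ is a $\delta$-solution of (19) as long as it remains in a fixed neighborhood of the bounded set in Lemma 5. By that lemma, a path starting near the trap never leaves this neighborhood and stays away from the origin. The starting point $q=0$, $\nu=(0,1/2)$ is fully mixed, because $(0,1/2)$ is interior to the triangle with vertices $f_j^\zeta$. ■

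**Corollary 1** *Fix $\omega_1,\omega_2\in[0,1]$. The following are equivalent.*

*(i) There are gains for which (3) converges almost surely to the equilibrium set in every security game with payoffs in $[0,1]$, for all $p_1,p_2>0$ and every initialization.*

*(ii) $\omega_2=0<\omega_1$.*

*Proof:* Theorem 2 shows that (i) implies (ii). Under (ii), condition (6) holds when $\lambda_1'$ is large enough, and Theorem 1 gives (i). ■

## 5 SECURITY APPLICATION

### 5.1 One Defender

Consider a coverage game (2) with payoffs in $[0,1]$. Suppose that a sleeping defender covers nothing, and that a defender who meets no attack receives a constant payoff. The expected game again has the form (2), with $d_j,h_j$ replaced by $p_2d_j,p_1h_j$. Theorem 1 therefore applies for arbitrary schedules and detection probabilities. In particular, a pure $\mathcal L_2$ defender and a pure $\mathcal L_1$ attacker converge with unit gains. The defender learns a strategy that minimizes the attacker's best payoff [16], although she never sees his payoffs or actions.

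Definition 1 also covers the intrusion game of [23], which includes a cost of defense. If the intruder is active with probability $p>1/4$, its expected game is
$$A=\begin{pmatrix}1&1\\2-4p&2\end{pmatrix},\qquad B=\begin{pmatrix}-1&0\\1&0\end{pmatrix}.$$
It satisfies (1) with $b=(0,1)$ and $w=(4p-1,1)$. Rescaling the payoffs into $[0,1]$ preserves the form (1). Under (6), the strategies converge almost surely to the exact equilibrium $x=(\frac12,\frac12)$, $y=(\frac1{4p},1-\frac1{4p})$.

### 5.2 Several Defenders

The same division of roles works when several defenders disagree about the values of the targets, so that no common reweighting $w$ is available. We prove this only for the mean dynamics with exact best responses.

Defender $k$ covers a base of a matroid on the targets, for example any set of a prescribed size. Her coverage vector $c^k$ lies in the base polytope $\mathcal P_k$. Coverage is additive, $c=\sum_kc^k$. An attack on $j$ pays the attacker $r_j=B_j^0-h_jc_j$ and pays defender $k$ the amount $A_j^{0,k}+d_j^kc_j$, where $h_j,d_j^k>0$.

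**Proposition 1** *For all $\alpha,\mu>0$, every solution of*
$$\dot y=\alpha R(y,r),\qquad \dot c^k=\mu(\hat c^k-c^k),\qquad \hat c^k\in\arg\max_{c'\in\mathcal P_k}\sum_jd_j^ky_jc'_j,$$
*with $y(0)$ fully mixed converges to the set of Nash equilibria.*

*Proof:* Put $\phi(s)=\log y(0)+\alpha\int_0^sr$, so that $y_j\propto e^{\phi_j}$. The optimal bases of a matroid depend only on the ordering of the weights. Hence $\hat c^k$ also attains
$$\psi_k=\max_{c'\in\mathcal P_k}\langle c',\phi+\log d^k\rangle,$$
and $\dot\psi_k=\alpha\langle\hat c^k,r\rangle$ almost everywhere.

Write $\|r\|_h^2=\sum_jr_j^2/h_j$ and $\hat c=\sum_k\hat c^k$. Let $c^*$ minimize $\|r\|_h^2$ over $\sum_k\mathcal P_k$, and let $r^*$ be its payoff vector. Optimality gives $\langle r^*,\hat c-c^*\rangle\le0$. The function
$$V=\frac\alpha2\|r-r^*\|_h^2+\mu\Big(\sum_k\psi_k-\langle c^*,\phi\rangle\Big)$$
is bounded below, because $c^*$ is feasible. Its derivative is
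$$\dot V=\alpha\mu\langle r^*,\hat c-c^*\rangle-\alpha\mu\|r-r^*\|_h^2\le-\alpha\mu\|r-r^*\|_h^2 .$$
Since $r$ is Lipschitz in time, $r\to r^*$. Thus $y_j\to0$ whenever $r_j^*<\max_lr_l^*$, and the attacker's gain from deviating tends to zero.

Next put $g_k=\psi_k-\langle c^k,\phi+\log d^k\rangle\ge0$ and $g=\sum_kg_k$. With $\xi=\frac\alpha{2\mu}(\|r\|_h^2-\|r^*\|_h^2)$, differentiation gives $\dot g+\dot\xi=-\mu g$. As $\xi\to0$, it follows that $g\to0$.

Finally, let $T_\sigma=\{j:\log(d_j^ky_j)>\sigma\}$. The greedy algorithm gives
$$g_k=\int_{-\infty}^\infty\Big(\operatorname{rank}_k(T_\sigma)-\sum_{j\in T_\sigma}c_j^k\Big)\,d\sigma,$$
with a nonnegative integrand. Defender $k$'s gain from deviating is the same integral with an extra factor $e^\sigma$. It is therefore at most $g_k\max_jd_j^k$, which tends to zero. Every limit point is thus an equilibrium. ■

## 6 CONCLUSIONS AND FUTURE WORKS

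Among fixed-weight hybrids of the two patterns in Section 3, suitable gains solve every security game exactly when the attacker uses reinforcement alone and the defender gives positive weight to Boltzmann–Gibbs learning. The reason is a pair of invariances. Reinforcement keeps its form when the attack probabilities are reweighted, and best response is unaffected by the resulting change of payoff scale.

Several questions remain. We have not shown that the inequalities in (6) are sharp. Our rate for the attacker is logarithmic, and we give none for the defender. Theorem 2 concerns constant weights and a common time scale for the strategies, so it does not exclude other learning schemes. Simultaneous attacks on several targets and general defense costs lie outside Definition 1.

## Appendix: Two Standard Results

(A1) (Hoffman [14].) The distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining inequalities. In particular, for $z$ in the simplex,
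$$\operatorname{dist}(z,\mathcal Z^*)\le C\big(v-\min_i(Gz)_i\big)=CD(z,0).$$

(A2) (Existence and convergence theorems [2].) Let $\Psi$ have closed graph, nonempty convex values and at most linear growth. Solutions of $\dot X\in\Psi(X)$ exist for all positive times. Every sequence of $\delta_l$-solutions on $[0,T]$, with bounded initial points and $\delta_l\to0$, has a subsequence that converges uniformly to a solution.
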